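# Sharper and faster approximation algorithms for a bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel knapsack problem of Chen and Zhang, a leader and a selfish follower fill knapsacks of capacities $W_1$ and $W_2$. An item packed by both has its profit changed by $a_i$, and the leader maximizes the total profit. Qiu and Kern obtained the ratios $3/2+\epsilon$ and $2+\epsilon$, depending on the setting, in a running time whose exponent grows with $1/\epsilon$. We obtain all their ratios in time $O(n^2/\epsilon^2)$. When all $a_i\le0$, we lower $3/2+\epsilon$ to $4/3+\epsilon$ if $W_1\ge W_2$, in time $O(n^2/\epsilon)$, and to $6/5+\epsilon$ if $W_1=W_2$, in time $2^{O(1/\epsilon)}+O(n^5/\epsilon)$. The last bound is also the running time of a new approximation scheme for two cooperating players. Unless $P=NP$, none of the constants $2$, $3/2$, $4/3$ and $6/5$ can be lowered in its setting, even relative to the bilevel optimum itself.

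*Keywords:* Bilevel optimization, Knapsack, Approximation algorithm, Inapproximability

## 1. Introduction

The knapsack problem asks for a most profitable set of items within a weight limit. It becomes a Stackelberg game when the decision is shared between a *leader*, who moves first, and a *follower*, who responds in his own interest. In the model of Dempe and Richter [3] the leader chooses the capacity. In that of Mansi et al. [4] the players share one knapsack. In the interdiction model of DeNegre [5] the leader removes items in order to harm the follower. Caprara et al. [6] proved these three problems $\Sigma_2^p$-hard, and Chen, Wu and Zhang [7] found a polynomial time approximation scheme (PTAS) for the third.

We study the model of Chen and Zhang [1]. The players own knapsacks of capacities $W_1$ and $W_2$ and choose from the same $n$ items. Item $i$ pays $p_i\ge0$ to a player who packs it alone, and $p_i+a_i$ to each player if both pack it. The follower maximizes his own profit exactly, and the leader wants a large total profit. The model is *competitive* if all $a_i\le0$, *beneficial* if all $a_i\ge0$, and *mixed* if the signs are unrestricted. Algorithms are usually measured against the *cooperative optimum*, the largest total profit of any two feasible packings.

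Chen and Zhang proved ratios of $2+\epsilon$ and $1+\sqrt2+\epsilon$. To our knowledge, the best results so far are those of Qiu and Kern [2]. Their Theorem 1 approximates the cooperative optimum within a factor $1-5/k$ in time $O(n^{2k+5}2^k\log W_1\log W_2)$. All their algorithms for the leader call this PTAS, and they achieve the ratios shown in Fig. 1.

Three questions remain. First, the cooperative problem has no fully polynomial scheme (FPTAS) unless $P=NP$ (*cf.* [2,8]), and one may ask whether the leader's problem inherits this obstacle. Second, the example in [2] showing that $3/2$ is tight for the competitive model has $W_1<W_2$, so it says nothing about other capacities. Third, such examples do not rule out better ratios relative to the bilevel optimum. We answer all three.

| Model | Capacities | Ratio in [2] | Our ratio $\rho$ | Our running time |
|---|---|---|---|---|
| competitive | $W_1<W_2$ | $3/2$ | $3/2$ | $O(n^2/\epsilon)$ |
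| competitive | $W_1>W_2$ | $3/2$ | $\mathbf{4/3}$ | $O(n^2/\epsilon)$ |
| competitive | $W_1=W_2$ | $3/2$ | $\mathbf{6/5}$ | $2^{O(1/\epsilon)}+O(n^5/\epsilon)$ |
| beneficial | $W_1<W_2$ | $2$ | $2$ | $O(n^2/\epsilon^2)$ |
| beneficial | $W_1>W_2$ | $3/2$ | $3/2$ | $O(n^2/\epsilon^2)$ |
| beneficial | $W_1=W_2$ | $3/2$ | $1$ | $O(n^2/\epsilon^2)$ |
| mixed | each of $<,=,>$ | $2$ | $2$ | $O(n^2/\epsilon^2)$ |

**Fig. 1.** Ratios against the cooperative optimum, up to an additive $\epsilon$. The row with $\rho=1$ is elementary and is included for completeness.

Theorem 1 below reduces the running time of the cooperative scheme to $2^{O(1/\epsilon)}+O(n^5/\epsilon)$. Theorem 2 gives the guarantees of Fig. 1, and only the ratio $6/5$ uses the cooperative scheme. Theorem 3 shows that, unless $P=NP$, every $\rho$ is best possible even relative to the bilevel optimum, and $6/5+\epsilon$ cannot be reached in fully polynomial time. These results hold whether the follower breaks ties for or against the leader. They therefore also determine the approximability of the optimistic version, which was raised in [2, Section 5].

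Our algorithms for the leader start from an inequality of [2], in which the follower's unmodified profit counts twice. We use this surplus to pay for conflicts between independently computed knapsack solutions. In the competitive model we also let the leader optimize afresh around the follower's favorite set, where [2] only deletes items from a fixed packing.

The cooperative scheme combines two known ideas with a branching rule suited to double-packing. One is to enumerate rounded profits and prefer light items, as Chekuri and Khanna [8] do for multiple knapsack. (For that problem, which has no double-packing, Jansen [9] obtained time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+\mathrm{poly}(n)$.) The other is to create slack in all capacities but one and then compute representative solutions by dynamic programming, as Bringmann, Kulik and Węgrzycki [10] do for vector knapsack.

Section 2 fixes the notation. Section 3 treats the cooperative problem and Section 4 the leader's problem. Section 5 contains the lower bounds, and Section 6 some closing remarks.

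## 2. The bilevel problem and its cooperative relaxation

The items $N=\{1,\dots,n\}$ have positive integer weights $w_i$, rational profits $p_i\ge0$ and rational modifiers $a_i$. We write $f(X)=\sum_{i\in X}f_i$ and put $q_i=p_i+a_i$. Throughout, $0<\epsilon\le1$, and running times count arithmetic operations.

A pair $(X,Y)$ of item sets is *feasible* if $w(X)\le W_1$ and $w(Y)\le W_2$. Its total profit is
$$C(X,Y)=p(X)+p(Y)+2a(X\cap Y).$$
A *best response* to $X$ is a set $Y$ maximizing $p(Y)+a(X\cap Y)$ subject to $w(Y)\le W_2$. Let $V(X)$ and $V^+(X)$ be the minimum and the maximum of $C(X,Y)$ over all best responses. The *pessimistic* bilevel problem is to maximize $V$, and the *optimistic* one is to maximize $V^+$.

The cooperative optimum $OPT$ is the maximum of $C$ over feasible pairs. Since $\max V\le\max V^+\le OPT$, a guarantee for $V(X)$ in terms of $OPT$ applies to both bilevel problems. We fix a pair $(X^*,Y^*)$ attaining $OPT$ and write
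$$D^*=X^*\cap Y^*,\qquad x=p(X^*),\qquad y=p(Y^*).$$

**Example.** Let $a_i=-p_i/2$ for all $i$, so that $C(X,Y)=p(X\cup Y)$.

(a) Take $W_1=4$, $W_2=2$ and three items with $(w,p)=(1,2),(2,1),(3,1)$. Then $OPT=4$. The first item is always a best response, and the leader cannot pack both of the others. Hence $\max V\le3$.

(b) Take $W_1=W_2=3$, two items $(1,2)$ and two items $(2,1)$. Then $OPT=6$. The two light items always form a best response, and the leader packs at most one heavy item. Hence $\max V\le5$.

So no algorithm, however slow, beats $4/3$ or $6/5$ against $OPT$ in these settings.

### 2.1. Single knapsack subproblems

Given an accuracy $\delta$, let $\mathrm{Knap}(f,W)$ be a set of weight at most $W$ whose $f$-value is at least $1-\delta$ times the maximum. Items with $f_i\le0$ are ignored. The standard FPTAS finds such a set in time $O(n^2/\delta)$ [11,12].

Let $K_j$ be the maximum of $p(X)$ subject to $w(X)\le W_j$. Let $Q$ be the maximum of $q(D)$ subject to $w(D)\le\min\{W_1,W_2\}$. Each of $K_1$, $K_2$ and $2Q$ is at most $OPT$, and
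$$OPT=p(X^*\setminus Y^*)+p(Y^*\setminus X^*)+2q(D^*)\le K_1+K_2+2Q. \tag{1}$$
Three calls with accuracy $1/2$ therefore give a number $L$ with
$$L\le OPT\le 6L.$$
If $L=0$, packing nothing is optimal. We assume $L>0$ from now on.

## 3. An efficient approximation scheme for the cooperative problem

Number the items so that $w_1\le\dots\le w_n$, and let $k=\lceil3/\epsilon\rceil$. A packed item has one of three *roles* $t$: it is in knapsack 1 only, in knapsack 2 only, or in both. Its *value* $c_i(t)$ is $p_i$, $p_i$ or $2q_i$, respectively. An *assignment* gives roles to some of the items. It has a total value and a load on each knapsack.

We split the items at an index $h$ and treat the two sides separately.

**Lemma 1.** *For $0\le h\le n$, one can list $2^{O(k)}$ assignments of the items $i>h$ in time $2^{O(k)}n$ with the following property. Let $\sigma$ be an assignment of these items with total value at most $OPT$, in which every packed item has value above $L/k$. Then some listed assignment has at least $1-1/k$ times the value of $\sigma$ and no larger load on either knapsack.*

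**Proof.** A *slot* is a pair $(t,\ell)$ of a role and an integer *level* $\ell\ge k$. Item $i$ *suits* it if $\lfloor k^2c_i(t)/L\rfloor=\ell$. A *pattern* is a multiset of slots whose levels sum to at most $6k^2$, so it has at most $6k$ slots.

An integer $s$ has at most $e^{\pi\sqrt{2s/3}}$ partitions [13, Chapter 14]. A pattern is determined by one partition for each role. Hence there are at most $((6k^2+1)e^{2\pi k})^3=2^{O(k)}$ patterns, and they can be enumerated in time $2^{O(k)}$.

For each pattern, scan the items $h+1,\dots,n$ in order. Skip an item if it suits no empty slot. Otherwise put it into an empty slot that it suits, branching over the role. Suitable slots with the same role are identical, so there are at most three branches. Every branch fills a slot, so the search has at most $3^{6k}$ leaves. List the assignments at the leaves where all slots are filled.

The items of $\sigma$ fill the slots of some pattern. Consider all ways to fill this pattern with distinct suitable items $i>h$ such that neither load exceeds that of $\sigma$. Choose one with the least sum of indices. No unused item $i>h$ suits a slot holding an item $j>i$, for otherwise $i$ could replace $j$. A scan that follows this filling therefore skips exactly its unused items, and so the filling is listed.

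In each slot, the value differs from that in $\sigma$ by less than $L/k^2$. This is less than a $1/k$ fraction of the value in $\sigma$. □

**Lemma 2.** *For $1\le h\le n$ and $\kappa\in\{1,2\}$, one can list $O(kn^3)$ assignments of the items $i<h$ in time $O(kn^4)$ with the following property. Let $\sigma$ be an assignment of these items with positive values and total value at most $OPT$. Then some listed assignment loses at most $L/k$ of the value of $\sigma$, adds at most $w_h$ to the load of knapsack $\kappa$, and adds nothing to the other load.*

**Proof.** Put $\hat w_i=\lceil nw_i/w_h\rceil\le n$. Allow only roles of positive value, and put $\hat c_i(t)=\lfloor nkc_i(t)/L\rfloor$. The *state* of an assignment consists of its $\hat w$-load on knapsack $\kappa$ and its $\hat c$-value.

For every attainable state in $\{0,\dots,n^2\}\times\{0,\dots,6nk\}$, list an assignment that minimizes the true load on the other knapsack. Dynamic programming over the items does this in time $O(kn^4)$, since each item has at most four options.

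The state of $\sigma$ lies in this range. Two assignments with the same state differ by at most $n\cdot w_h/n$ in their true load on $\kappa$, and by at most $n\cdot L/(nk)$ in value. □

The algorithm runs through all $h$ and $\kappa$, joins every assignment from Lemma 1 with every assignment from Lemma 2, and returns the best feasible result. For $h=0$ it uses Lemma 1 alone.

**Theorem 1.** *For arbitrary modifiers and capacities, a feasible pair with $C(X,Y)\ge(1-\epsilon)OPT$ can be computed in time $2^{O(1/\epsilon)}+O(n^5/\epsilon)$.*

**Proof.** Take an optimal assignment in which all packed items have positive value. If all these values exceed $L/k$, apply Lemma 1 with $h=0$.

Otherwise let $h$ be the largest index of a packed item of value at most $L/k$, and let $\kappa$ be a knapsack containing it. Delete item $h$, which frees capacity $w_h$ in knapsack $\kappa$. Replace the part above $h$ using Lemma 1 and the part below $h$ using Lemma 2. The result is feasible and is examined by the algorithm. Each of the three changes loses at most $OPT/k$.

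The running time is $2^{O(k)}n^4+O(kn^5)$. The stated bound follows from $sn^4\le s^5+n^5$ for $s\ge0$. □

## 4. Algorithms for the leader

Let $\delta=1/\lceil30/\epsilon\rceil$ and $\eta=\delta\cdot OPT$. We use the sets
$$R=\mathrm{Knap}(p,W_1),\qquad S=\mathrm{Knap}(p,W_2),$$
which satisfy $p(R)\ge K_1-\eta$ and $p(S)\ge K_2-\eta$. Define the *score* of a pair by
$$G(X,Y)=C(X,Y)+p(Y)=p(X)+2p(Y)+2a(X\cap Y).$$
The next lemma is inequality (3) of [2], stated for an arbitrary pair.

**Lemma 3.** *Every feasible pair satisfies $V(X)\ge G(X,Y)-K_2$.*

**Proof.** For a best response $\hat Y$ we have
$$C(X,\hat Y)=p(X)+2\big(p(\hat Y)+a(X\cap\hat Y)\big)-p(\hat Y). \tag{2}$$
The bracket is at least $p(Y)+a(X\cap Y)$, and $p(\hat Y)\le K_2$. □

Algorithms 1 and 2 each build a list of feasible pairs and output the leader's set from a pair of largest score. Let $\Gamma$ denote this largest score minus $K_2$. By Lemma 3 the output satisfies $V(X)\ge\Gamma$. The algorithms never need to compute $K_2$ or a best response.

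### 4.1. The mixed model

The first algorithm chooses the double-packed items and then fills the two knapsacks independently. An item that is wanted twice in the second step goes to the follower.

**Algorithm 1.**

1. List $(\emptyset,S)$ and $(R,S)$.
2. For items with $q_i>0$, put $\hat q_i=\lfloor nq_i/(\delta L)\rfloor$. For $j=0,\dots,3/\delta$, find a lightest set $D_j$ of such items with $\hat q(D_j)\ge jn$, if one exists.
3. For each $D=D_j$ with $w(D)\le\min\{W_1,W_2\}$, compute $A_\kappa=\mathrm{Knap}(p,W_\kappa-w(D))$ on the items $N\setminus D$, for $\kappa=1,2$. List the pair $\big(D\cup(A_1\setminus A_2),\ D\cup A_2\big)$.

Step 2 is a single dynamic program over profit targets up to $3n/\delta$ and takes time $O(n^2/\delta)$. The whole algorithm takes time $O(n^2/\delta^2)$.

**Lemma 4.** *For arbitrary modifiers and capacities, Algorithm 1 achieves*
$$\Gamma\ge OPT-K_2-6\eta, \tag{3}$$
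*and consequently $\Gamma\ge\frac12OPT-4\eta$.*

**Proof.** Let $D^+=\{i\in D^*:q_i>0\}$ and $j=\lfloor\hat q(D^+)/n\rfloor$. Since $q(D^+)\le Q\le3L$, we have $j\le3/\delta$. The set $D=D_j$ exists and satisfies
$$w(D)\le w(D^*),\qquad q(D)\ge j\delta L\ge q(D^+)-2\delta L\ge q(D^*)-2\eta .$$

Put $X'=X^*\setminus Y^*$ and $Y'=Y^*\setminus X^*$. The sets $X'\setminus D$ and $Y'\setminus D$ are feasible for the two problems of Step 3. As $X'$ and $Y'$ are disjoint, removing $D$ from both loses at most $p(D)$ in total. Thus
$$p(A_1)+p(A_2)\ge p(X')+p(Y')-p(D)-2\eta .$$
The two sets of the listed pair intersect exactly in $D$. By (1), its score is
$$2q(D)+p(D)+p(A_1\setminus A_2)+2p(A_2)\ \ge\ 2q(D)+p(D)+p(A_1)+p(A_2)\ \ge\ OPT-6\eta .$$
This proves (3). The pair $(\emptyset,S)$ gives $\Gamma\ge K_2-2\eta$, and averaging with (3) yields the second claim. □

### 4.2. The beneficial model

For $W_1<W_2$ we use Lemma 4 as it stands.

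**Lemma 5.** *Let all $a_i\ge0$. If $W_1\ge W_2$, Algorithm 1 achieves $\Gamma\ge\frac23OPT-5\eta$. If $W_1=W_2$, a feasible set $X$ with $V(X)\ge OPT-\frac32\eta$ can be found in time $O(n^2/\delta^2)$.*

**Proof.** If $W_1\ge W_2$, the pair $(R,S)$ gives $\Gamma\ge K_1+K_2-3\eta\ge2K_2-3\eta$. Adding twice (3) proves the first claim.

Now let $W_1=W_2$. Put $f_i=q_i+\delta p_i$, and let $f^*$ be the optimal knapsack value for $f$. Using accuracy $\delta^2$, compute a feasible $X$ with $f(X)\ge(1-\delta^2)f^*$. Then $q(X)\ge f(X)/(1+\delta)\ge(1-\delta)f^*$.

The follower is able to copy $X$, so every best response $\hat Y$ satisfies
$$q(\hat Y)\ge p(\hat Y)+a(X\cap\hat Y)\ge q(X).$$
Hence $\delta\big(p(\hat Y)-p(X)\big)\le f(\hat Y)-f(X)\le\delta^2f^*$. By (2),
$$V(X)\ge2q(X)-\delta f^*\ge(2-3\delta)f^*.$$
The claim follows because $OPT\le q(X^*)+q(Y^*)\le2f^*$. □

### 4.3. The competitive model

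Let all $a_i\le0$, and put
$$e_i=\min\{p_i,-2a_i\},\qquad r_i=p_i-e_i.$$
Both numbers are non-negative. To *trim* a pair $(X,Y)$ means to delete from $X$ every item $i\in X\cap Y$ with $-2a_i>p_i$. The trimmed pair has total profit $p(X)+p(Y)-e(X\cap Y)\ge C(X,Y)$, and its score is
$$H(X,Y):=p(X)+2p(Y)-e(X\cap Y).$$
Applied to the optimal pair, this shows that
$$OPT=x+y-e(D^*). \tag{4}$$
Let $e^X$ be the vector that agrees with $e$ on $X$ and is zero elsewhere.

**Algorithm 2.**

1. List $(\mathrm{Knap}(p-e^S,W_1),\,S)$.
2. For each $b\in R$ with $p_b>p(R)/4$, compute $R_b=\mathrm{Knap}(p,W_1)$ on the items $N\setminus\{b\}$. Let $\mathcal R$ consist of $R$ and these sets.
3. For each $X\in\mathcal R$, list $(X,\,\mathrm{Knap}(2p-e^X,W_2))$.
4. Trim all listed pairs.

There are at most three sets $R_b$. Including the computation of $R$ and $S$, the algorithm makes at most ten knapsack calls.

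For the analysis, define
$$z=\max\{p(X)-e(X\cap S): w(X)\le W_1\},\qquad T=K_2+z .$$
Since $z$, $y$ and $K_2$ are at most $OPT$, Steps 1 and 3 give
$$\Gamma\ge T-3\eta, \tag{5}$$
$$\Gamma\ge H(X,Y^*)-K_2-2\eta\qquad\text{for all }X\in\mathcal R. \tag{6}$$
We will also use
$$e(S\cap X^*)+e(S\cap Y^*)\le e(S)+e(D^*)\le K_2+e(D^*). \tag{7}$$

**Lemma 6.** *For all capacities, Algorithm 2 achieves $\Gamma\ge\frac23OPT-3\eta$.*

**Proof.** The definition of $z$ gives $e(R\setminus S)\le p(R\setminus S)\le z$ and $e(S\cap X^*)\ge x-z$. With (7) we obtain
$$e(R\cap Y^*)\le e(R\setminus S)+e(S\cap Y^*)\le2z+K_2+e(D^*)-x .$$
Insert this and $p(R)\ge x-\eta$ into (6). By (4),
$$\Gamma\ge2x+2y-e(D^*)-2T-3\eta\ge2\,OPT-2T-3\eta .$$
Adding twice (5) completes the proof. □

If the leader has the larger knapsack, he is also able to pack items of $Y^*$. The following exchange argument exploits this.

**Lemma 7.** *If $W_1\ge W_2$, Algorithm 2 achieves $\Gamma\ge\frac34OPT-3\eta$.*

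**Proof.** By (5) we may assume $T<\frac34OPT$. Define
$$M=X^*\cap S,\qquad P=(X^*\cup Y^*)\cap S,\qquad U=Y^*\setminus(X^*\cup S),$$
$$\alpha=z-p(X^*\setminus S),\qquad\beta=K_2-p(P),\qquad u=p(U)+r(D^*).$$
Clearly $\beta\ge0$. From $z\ge x-e(M)$ we get $\alpha\ge r(M)\ge0$. The set $U\cup D^*\subseteq Y^*$ fits into knapsack 1 and meets $S$ only inside $D^*$, so $u\le z$. The sets $X^*\setminus S$, $P$ and $U$ partition $X^*\cup Y^*$, so (4) becomes
$$OPT=p(X^*\cup Y^*)+r(D^*)=T-\alpha-\beta+u . \tag{8}$$

Every $J\subseteq U$ has the following two properties.

(a) If $w(J)\le w(M)$, then $p(J)\le\alpha$. Indeed, the disjoint union $(X^*\setminus S)\cup J$ fits into knapsack 1 and avoids $S$.

(b) If $w(J)\ge w(M)$, then $p(Y^*\setminus(S\cup J))\le\beta$. Indeed, $(Y^*\setminus J)\cup M$ fits into knapsack 2 and is the disjoint union of $P$ and $Y^*\setminus(S\cup J)$.

We claim that some $X\in\mathcal R$ satisfies
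$$H(X,Y^*)\ge OPT+u-2(\alpha+\beta)-\eta . \tag{9}$$

*Case 1. Every item of $U$ weighs at most $w(M)$.* If $w(U)\le w(M)$, then $p(U)\le\alpha$ by (a). Otherwise order $U$ arbitrarily, and let $J$ be the shortest prefix heavier than $M$. Apply (a) to the last item of $J$, apply (a) to the rest of $J$, and apply (b) to $J$. In either situation $p(U)\le2\alpha+\beta$. Therefore
$$H(R,Y^*)\ge x-\eta+2y-e(Y^*)\ge OPT+r(D^*)-\eta=OPT+u-p(U)-\eta ,$$
and (9) holds with $X=R$.

*Case 2. Some $b\in U$ has $w_b>w(M)$.* Property (b) with $J=\{b\}$ gives $p(Y^*\setminus S)\le p_b+\beta$. Hence
$$u=p(U)+r(D^*\setminus S)+r(D^*\cap S)\le p(Y^*\setminus S)+r(M)\le p_b+\alpha+\beta .$$
By (8), $p_b\ge OPT-T>OPT/4\ge p(R)/4$. Take $X=R$ if $b\notin R$, and $X=R_b$ otherwise. Then $X\in\mathcal R$ and $b\notin X$. Also $p(X)\ge x-\eta$, because $b\notin X^*$. Since $e(X\cap Y^*)\le y-p_b$, we get
$$H(X,Y^*)\ge x+y+p_b-\eta\ge OPT+u-(\alpha+\beta)-\eta ,$$
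and (9) holds again.

By (8) and $u\le z$, we have $u-2(\alpha+\beta)=2(OPT-T)-u\ge2(OPT-T)-z$. Now (6) and (9) yield
$$\Gamma\ge3(OPT-T)-3\eta>\tfrac34OPT-3\eta. \qquad\square$$

For equal capacities we list one more pair. Use Theorem 1 to compute $(X^\circ,Y^\circ)$ with $C(X^\circ,Y^\circ)\ge OPT-\eta$. Exchange the two sets if necessary, so that $p(Y^\circ)\ge p(X^\circ)$.

**Lemma 8.** *If $W_1=W_2$, Algorithm 2 with this additional pair achieves $\Gamma\ge\frac56OPT-\frac52\eta$.*

**Proof.** The modifiers are non-positive, so $p(Y^\circ)\ge\frac12C(X^\circ,Y^\circ)$. Trimming does not lower a score, and hence
$$\Gamma\ge\tfrac32(OPT-\eta)-K_2 .$$
Both $X^*$ and $Y^*$ fit into knapsack 1. By (7) and (4),
$$2z\ge x+y-e(S\cap X^*)-e(S\cap Y^*)\ge OPT-K_2 .$$
So (5) gives $2\Gamma\ge OPT+K_2-6\eta$. Adding the two bounds proves the lemma. □

### 4.4. The resulting ratios

In every row of Fig. 1, Lemmas 3–8 provide a set $X$ with $V(X)\ge(1/\rho-5\delta)OPT$. Since $\rho\le2$ and $\epsilon\le1$, we have $1/\rho-1/(\rho+\epsilon)\ge\epsilon/6\ge5\delta$. This proves our main result.

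**Theorem 2.** *In each setting of Fig. 1, a deterministic algorithm computes, within the time stated there, a feasible packing $X$ for the leader with $V(X)\ge OPT/(\rho+\epsilon)$. In the competitive model, the ratio $4/3+\epsilon$ is achieved in time $O(n^2/\epsilon)$ whenever $W_1\ge W_2$.*

## 5. Lower bounds

We reduce from the NP-complete problem Partition [14]: given positive integers $t_1,\dots,t_m$ with sum $2\tau$, decide whether some of them sum to $\tau$. Append $m$ zeros, let $I=\{1,\dots,2m\}$, and put
$$s_i=4(t_i+\tau+1),\qquad B=s(I)/2=4\tau+4m(\tau+1).$$
All $s_i$ and $B$ are multiples of 4, and any $m+1$ of the $s_i$ sum to more than $B$. Call $J\subseteq I$ a *solution* if $s(J)=B$. A solution has exactly $m$ elements, and one exists if and only if the Partition instance is a yes-instance.

Each instance below contains an item of weight $s_i$ for every $i\in I$. We say that it has *gap* $(v_0,v_1)$ if both of the following hold:

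- if a solution exists, then $\max V\ge v_1$;
- if $X$ is feasible and $X\cap I$ is not a solution, then $V^+(X)\le v_0$.

We write $\Lambda=\lambda B$, where $\lambda\ge3$ is an integer constant.

**Lemma 9.** *One can construct in polynomial time competitive instances with the following gaps:*

1. *$(2\Lambda+4B,\ 3\Lambda+5B+1)$ with $W_1<W_2$;*
2. *$(3\Lambda+7B+1,\ 4\Lambda+5B+1)$ with $W_1>W_2$;*
3. *$(10m+1,\ 12m+2)$ with $W_1=W_2$.*

**Proof.** Every item has $a=-p/2$, so $C(X,Y)=p(X\cup Y)$. We describe items by $(w,p)$.

*Part 1.* Take items $(s_i,2s_i)$ for $i\in I$, an item $A=(2B,2\Lambda)$ and an item $E=(4B,\Lambda+3B+1)$. Let $W_1=3B$ and $W_2=4B$. The leader cannot pack $E$. Every item pays the follower a positive amount, so a best response is $\{E\}$ or $I\cup\{A\}$.

If $A\notin X$, then $I\cup\{A\}$ pays at least $2\Lambda+2B>p_E$. If $A\in X$, then $s(X\cap I)\le B$, and $I\cup\{A\}$ pays $\Lambda+4B-s(X\cap I)$. This equals $p_E-1$ if $X\cap I$ is a solution, and is at least $p_E+3$ otherwise.

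Thus the total is $3\Lambda+5B+1$ if $X$ consists of $A$ and a solution, and it is $2\Lambda+4B$ for every other $X$.

*Part 2.* Add an item $F=(5B,\Lambda)$ and raise $W_1$ to $8B$. The follower cannot pack $F$. If the leader packs it, the game of Part 1 remains, with $\Lambda$ added to the total. Otherwise the total is at most the profit of all other items, which is $3\Lambda+7B+1$.

*Part 3.* Take items $(s_i,4)$ for $i\in I$ and two items $E_1,E_2$ equal to $(2B,2m+1)$. Let $W_1=W_2=3B$. A knapsack holds at most one $E_j$, and along with it at most $m$ items of $I$.

Let $J$ be a solution and $X=J\cup\{E_1\}$. The response $(I\setminus J)\cup\{E_2\}$ pays $6m+1$, and every other response pays at most $6m$. So $V(X)=12m+2$.

Conversely, let $Y$ be a best response to some $X$, with $p(X\cup Y)>10m+1$. Then one player packs $E_1$ and the other packs $E_2$. The follower could have packed $I$, so
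$$2m+1+4|Y\cap I|-2|X\cap Y\cap I|\ge8m-2|X\cap I| .$$
Both $X\cap I$ and $Y\cap I$ have at most $m$ elements. The inequality forces them to be disjoint and of size exactly $m$. Each weighs at most $B$, so $X\cap I$ is a solution. □

**Lemma 10.** *One can construct in polynomial time instances with the following gaps:*

1. *$(\Lambda,\ 2\Lambda+2)$ in the beneficial model with $W_1<W_2$;*
2. *$(\Lambda,\ 2\Lambda+2)$ in the mixed model, for each of $W_1<W_2$, $W_1=W_2$ and $W_1>W_2$;*
3. *$(2\Lambda+2,\ 3\Lambda+2)$ in the beneficial model with $W_1>W_2$.*

**Proof.** We describe items by $(w,p,a)$. Take $(s_i,0,s_i)$ for $i\in I$, together with
$$A=(2B,\,0,\,\Lambda-B+1),\qquad E=(3B+1,\,\Lambda,\,a_E).$$
Let $W_2=3B+1$. The follower packs either $E$ alone or a subset of $I\cup\{A\}$. If $X$ contains $A$ and a solution, the best such subset pays $\Lambda+1$. Otherwise it pays at most $\max\{\Lambda-3,2B\}<\Lambda$.

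*Part 1.* Let $a_E=0$ and $W_1=3B$. If $X$ contains $A$ and a solution, then it contains nothing else, and the total is $2\Lambda+2$. For every other $X$ the follower packs $E$, and the total is $\Lambda$.

*Part 2.* Let $a_E=-\Lambda/2$ and $W_1\in\{3B,3B+1,3B+2\}$. The only packing that the leader may gain is $\{E\}$. The follower answers it with $\{E\}$, for a total of $\Lambda$.

*Part 3.* Let $a_E=0$ and $W_1=6B+1$. If $E\notin X$, the total is at most $2\Lambda+2$. If $E\in X$, the game of Part 1 remains, with $\Lambda$ added to the total. □

The next theorem evaluates the algorithm optimistically and the benchmark pessimistically. It therefore applies to both versions of the bilevel problem.

**Theorem 3.** *Assume $P\ne NP$.*

1. *In each setting of Fig. 1 and for each constant $1\le\rho'<\rho$, no polynomial time algorithm always returns a feasible $X$ with $V^+(X)\ge(\max V)/\rho'$.*
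2. *In the competitive model with $W_1=W_2$, no algorithm guarantees $V^+(X)\ge(\max V)/(6/5+\epsilon)$ in time polynomial in the input size and $1/\epsilon$.*

**Proof.** Run an algorithm of ratio less than $v_1/v_0$ on an instance with gap $(v_0,v_1)$. If a solution exists, the output has $V^+(X)>v_0$, so $X\cap I$ is a solution. Testing whether $s(X\cap I)=B$ thus decides Partition.

In Lemma 9(3) we have
$$\frac{v_1}{v_0}=\frac65+\frac4{50m+5}>\frac65+\frac1{14m}.$$
This proves the first claim for $\rho=6/5$, and taking $\epsilon=1/(14m)$ proves the second. In all other constructions, $v_1/v_0>\rho'$ once the constant $\lambda$ is large enough. □

## 6. Remarks

Algorithm 2 uses the knapsack FPTAS as a black box. With Lawler's scheme [12] it runs in time $O(n\log(1/\epsilon)+1/\epsilon^4)$, which is linear in $n$ for fixed $\epsilon$. We do not know whether a constant number of knapsack calls can also replace Algorithm 1.

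The instance of Lemma 9(3) has $OPT=12m+2$ if a solution exists, and $OPT\le12m+1$ otherwise. Replacing $2^{O(1/\epsilon)}$ by $2^{o(1/\epsilon)}$, either in Theorem 1 or for the ratio $6/5+\epsilon$, would therefore solve Partition in time $2^{o(m)}$ times a polynomial in the input size. Jansen, Land and Land [15] gave a conditional bound of this form for multiple knapsack.

All our reductions use large numbers. We leave open whether pseudo-polynomial algorithms can beat the ratios of Fig. 1 relative to the bilevel optimum.

## References

[1] L. Chen, G. Zhang, Approximation algorithms for a bi-level knapsack problem, Theoret. Comput. Sci. 497 (2013) 1–12.

[2] X. Qiu, W. Kern, Improved approximation algorithms for a bilevel knapsack problem, Theoret. Comput. Sci. 595 (2015) 120–129.

[3] S. Dempe, K. Richter, Bilevel programming with knapsack constraints, Cent. Eur. J. Oper. Res. 8 (2000) 93–107.

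[4] R. Mansi, C. Alves, J.M. Valério de Carvalho, S. Hanafi, An exact algorithm for bilevel 0–1 knapsack problems, Math. Probl. Eng. (2012), article 504713.

[5] S. DeNegre, Interdiction and discrete bilevel linear programming, Ph.D. thesis, Lehigh University, 2011.

[6] A. Caprara, M. Carvalho, A. Lodi, G.J. Woeginger, A complexity and approximability study of the bilevel knapsack problem, in: Proceedings of IPCO 2013, pp. 98–109.

[7] L. Chen, X. Wu, G. Zhang, Approximation algorithms for interdiction problem with packing constraints, in: Proceedings of ICALP 2022, article 39.

[8] C. Chekuri, S. Khanna, A PTAS for the multiple knapsack problem, in: Proceedings of SODA 2000, pp. 213–222.

[9] K. Jansen, A fast approximation scheme for the multiple knapsack problem, in: Proceedings of SOFSEM 2012, pp. 313–324.

[10] K. Bringmann, A. Kulik, K. Węgrzycki, Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D, arXiv:2608.27600, 2026.

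[11] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

[12] E.L. Lawler, Fast approximation algorithms for knapsack problems, Math. Oper. Res. 4 (1979) 339–356.

[13] T.M. Apostol, Introduction to Analytic Number Theory, Springer, 1976.

[14] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.

[15] K. Jansen, F. Land, K. Land, Bounding the running time of algorithms for scheduling and packing problems, SIAM J. Discrete Math. 30 (2016) 343–366.
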